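\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{geometry}
\usepackage[page]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem*{thmagain}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\wls}{\hat{w}_{\mathrm{LS}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{The Bias of Shuffled Least Squares, by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much probability theory does it take to find the limit of least squares when the labels are shuffled? Abid, Poon and Zou found this limit for one Gaussian feature by studying order statistics. We derive it from the strong law of large numbers and the triangle inequality. Two standard Gaussian samples, rounded to finitely many values, contain each value about equally often, so some permutation makes them agree in almost every position. This observation and a completed square give the almost sure limit, including its sign. Separately, we show that the original formula fails for centered features with noisy labels, where only its absolute value is correct. We prove the formula in every case in which it is true.
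\end{abstract}

\section{Introduction}
\label{section:intro}

Least squares ordinarily recovers the weight of a linear model as the sample grows. This depends on knowing which label belongs to which input. In \textit{shuffled linear regression} that information is missing. With a single feature, the data are two vectors $x,y\in\mathbb{R}^n$ related by
\begin{equation}
\label{eqn_model}
y=\bpi_0\,x\,w_0+e,
\end{equation}
where the permutation matrix $\bpi_0$, the weight $w_0\in\mathbb{R}$ and the noise $e$ are all hidden. One can still minimize the squared error, now over the weight and the permutation together. The main theorem of Abid, Poon and Zou \cite[Theorem 1]{apz} says that the resulting estimate is inconsistent for Gaussian data, and gives its almost sure limit.

\paragraph*{Example: Unit Parameters.} Take $w_0=1$, inputs drawn from $N(1,1)$ and noise drawn from $N(0,1)$. The labels then have mean $1$ and standard deviation $\sqrt2$. A weight of $1$ reproduces their mean, and a weight of $\sqrt2$ reproduces their spread. Least squares settles between the two, at $(1+\sqrt2)/2$.

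\medskip
In this paper, we give a short proof of the theorem. It rests on the fact that the best permutation need not be identified. Any permutation that makes the two standardized samples close is nearly optimal, and one such permutation can be found by counting.

Section \ref{section:estimator} states the result and its exact range of validity. Section \ref{section:discussion} compares the proof with earlier arguments, and Section \ref{section:conclusion} concludes. The whole proof is in Appendix \ref{appendix:proof}. Appendix \ref{appendix:centered} explains the exception for centered features and is not used in the proof.

\paragraph*{Related Work.} The proof in \cite{apz} sorts both samples and applies a variance bound for Gaussian order statistics \cite{bt}. Slawski and Ben-David \cite[Proposition 1]{sbd} prove a finite-sample inconsistency result in any dimension when $w_0=0$, without identifying a limit. They also record the reduction of the one-feature problem to two extreme inner products \cite[Section 2.4]{sbd}, which we use. Estimation from unpaired Gaussian samples was studied much earlier by DeGroot and Goel \cite{dg}.

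That two samples from one distribution can be closely matched is a known fact. It follows from the almost sure convergence of empirical measures in Wasserstein distance \cite[Theorem 2.13]{bl}, and sharp Gaussian rates are in \cite{bf}. Discretization is also a standard tool in that subject \cite{dudley,dss}. Closest to our argument is Boissard's use of a finitely supported approximation and the triangle inequality to obtain rates \cite{boissard}. We claim neither the fact nor the tool as new. Our contribution is a proof of the regression theorem in which this tool, applied directly to the data vectors, replaces sorting, order statistics and convergence of measures.

\section{Least Squares for Shuffled Regression}
\label{section:estimator}

We work in the random design of \cite{apz}. The entries of $x$ are i.i.d.\ $N(\mu_X,\sigma_X^2)$, with $\mu_X^2+\sigma_X^2>0$, and those of $e$ are i.i.d.\ $N(0,\sigma_E^2)$. The three objects $x$, $e$ and $\bpi_0$ are independent, and $\bpi_0$ may have any distribution. The labels are therefore i.i.d.\ Gaussian, with mean $w_0\mu_X$ and standard deviation
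\[
\sigma_Y=\sqrt{w_0^2\sigma_X^2+\sigma_E^2}.
\]
We assume nothing about how the datasets for different $n$ are related. In particular, the data may be reshuffled at every sample size.

For $a,b\in\mathbb{R}^n$, we use the normalized notation $\bar a=\frac1n\sum_i a_i$, $\ip{a}{b}=\frac1n\sum_i a_ib_i$ and $\|a\|^2=\ip{a}{a}$. Functions act on vectors entry by entry, $\bpi$ ranges over the $n\times n$ permutation matrices, and $Z$ is an $N(0,1)$ variable.

\subsection{LS Estimator}

The least-squares (LS) estimator is any minimizer
\begin{equation}
\label{eqn_LS}
\wls\in\arg\min_{w\in\mathbb{R}}\ \min_{\bpi}\ \|\bpi xw-y\|^2 .
\end{equation}
Its limit is given by the following theorem (see Appendix \ref{appendix:proof} for the proof). Formula (\ref{eqn_limit}) is that of \cite{apz}.

\begin{thm}
\label{thm_main}
If $w_0\mu_X\neq0$, then with probability 1,
\begin{equation}
\label{eqn_limit}
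\lim_{n\to\infty}\wls=w_0\left(\frac{\mu_X^2+\sigma_X\sqrt{\sigma_X^2+\sigma_E^2/w_0^2}}{\mu_X^2+\sigma_X^2}\right).
\end{equation}
For all $w_0$ and $\mu_X$, with probability 1,
\begin{equation}
\label{eqn_abs}
\lim_{n\to\infty}|\wls|=\frac{|w_0|\mu_X^2+\sigma_X\sigma_Y}{\mu_X^2+\sigma_X^2}.
\end{equation}
In particular, the LS estimator is inconsistent whenever $\sigma_X,\sigma_E>0$.
\end{thm}

\subsection{Range of Validity}

The condition $w_0\mu_X\ne0$ is not written in \cite{apz}. Does it give anything up? Formula (\ref{eqn_limit}) is undefined when $w_0=0$, so only centered features need attention. For these, the formula is true without noise and false with noise (see Appendix \ref{appendix:centered} for the proof).

\begin{prop}
\label{prop_centered}
Let $\mu_X=0$ and $w_0\neq0$. If $\sigma_E=0$, then $\wls=w_0$ with probability 1. If $\sigma_E>0$, then there is a $\delta>0$ such that $\Pr(w_0\wls<0)\ge\delta$ for all $n$, so (\ref{eqn_limit}) fails even as a limit in probability.
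\end{prop}

The argument in \cite{apz} fixes the sign of $w$ in advance. If (\ref{eqn_LS}) is restricted to the closed half-line from $0$ that contains $w_0\ne0$, then (\ref{eqn_limit}) does hold for every $\mu_X$. Our proof gives this version too, as noted directly after it.

\section{Discussion}
\label{section:discussion}

We know of two other routes to Theorem \ref{thm_main}. The original one \cite{apz} first shows, by an exchange argument, that sorting is optimal. It then imports the variance bound of \cite{bt}, makes it uniform in the rank through a chain of logarithmic estimates, and applies Chebyshev's inequality. As written, that last step gives convergence in probability. Almost sure convergence and the choice of sign both need further argument.

The second route passes through Wasserstein distance. It is brief if one quotes \cite[Theorem 2.13]{bl}, but that theorem contains the whole probabilistic difficulty. Written out on the real line, the route has four steps:
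\begin{enumerate}
\item Use the rearrangement inequality to express the loss through empirical quantile functions.
\item Show that the empirical distribution functions converge at all points at once.
\item Invert this to obtain pointwise convergence of the quantile functions.
\item Upgrade to $L^2$ convergence, by uniform integrability or the Riesz--Scheff\'e lemma.
\end{enumerate}

The proof in Appendix \ref{appendix:proof} takes none of these steps. For each tolerance $\varepsilon$, it applies the strong law to finitely many scalar averages and combines them in one triangle inequality. The extreme observations need no separate treatment, since they enter only through the mean squared rounding error, which is one of those averages. The dependence between $x$ and $y$ plays no role, since each average involves only one sample. Almost sure convergence comes directly from the strong law, and the sign comes from comparing two numbers.

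\section{Conclusion}
\label{section:conclusion}

After standardization, the inputs and the labels have nearly the same histogram, so some permutation makes them almost perfectly correlated. Least squares therefore treats all the spread of the labels, noise included, as signal. A count of rounded values turns this explanation into a complete proof.

\begin{appendices}

\section{Proof of the Main Theorem}
\label{appendix:proof}

The only limit theorem we use is the strong law of large numbers, in the following form. If $z$ is a standard Gaussian vector in $\mathbb{R}^n$ for each $n$, and $\E f(Z)^4<\infty$, then $\frac1n\sum_i f(z_i)\to\E f(Z)$ almost surely. No relation between different $n$ is needed, because the error has fourth moment $O(n^{-2})$, which is summable. All limits in this appendix are almost sure limits as $n\to\infty$.

\subsection{Proof of Theorem 1}

\begin{thmagain}
With probability 1, the limit (\ref{eqn_abs}) holds, and so does (\ref{eqn_limit}) if $w_0\mu_X\ne0$. The LS estimator is inconsistent whenever $\sigma_X,\sigma_E>0$.
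\end{thmagain}

\begin{proof}
We need one lemma, which is proved below.

\begin{lemma}
\label{lemma_match}
If $u$ and $v$ are standard Gaussian vectors in $\mathbb{R}^n$, possibly dependent, then $\max_{\bpi}\ip{\bpi u}{v}\to1$.
\end{lemma}

Write $x_i=\mu_X+\sigma_Xu_i$ and $y_i=w_0\mu_X+\sigma_Yv_i$ with $u,v$ standard Gaussian. (If a standard deviation is zero, any standard Gaussian vector will do.) Put
\[
c(\bpi)=\ip{\bpi x}{y}=w_0\mu_X^2+\sigma_X\sigma_Y\ip{\bpi u}{v}+\mu_X(w_0\sigma_X\bar u+\sigma_Y\bar v).
\]
The last term does not depend on $\bpi$ and tends to $0$. Lemma \ref{lemma_match}, applied to $(u,v)$ and to $(-u,v)$, gives
\begin{equation}
\label{eqn_extremes}
\max c\to w_0\mu_X^2+\sigma_X\sigma_Y,\qquad \min c\to w_0\mu_X^2-\sigma_X\sigma_Y .
\end{equation}

For fixed $\bpi$, the loss $w^2\|x\|^2-2wc(\bpi)+\|y\|^2$ is smallest at $w=c(\bpi)/\|x\|^2$, where it equals $\|y\|^2-c(\bpi)^2/\|x\|^2$. Hence $\|x\|^2\,\wls$ is whichever of $\max c$ and $\min c$ is farther from zero (either one, in a tie). Since $\|x\|^2\to\mu_X^2+\sigma_X^2$, we obtain (\ref{eqn_abs}). That limit exceeds $|w_0|$ when $\sigma_X,\sigma_E>0$, because then $\sigma_X\sigma_Y>|w_0|\sigma_X^2$.

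If $w_0\mu_X\ne0$, the limit in (\ref{eqn_extremes}) that is farther from zero is $w_0\mu_X^2+\sgn(w_0)\sigma_X\sigma_Y$, with a tie only if the two limits are equal. Dividing by $\mu_X^2+\sigma_X^2$ gives (\ref{eqn_limit}).
\end{proof}

\noindent\textit{Note}: If $w_0>0$ and the search is restricted to $w\ge0$, then maximizing $c$ is optimal for every $w$, and the estimate is $\max(\max c,0)/\|x\|^2$. If $w_0<0$ and $w\le0$, it is $\min(\min c,0)/\|x\|^2$. In both cases (\ref{eqn_extremes}) gives (\ref{eqn_limit}) for every $\mu_X$.

\subsection*{Proof of Lemma 1}

\begin{proof}
Fix $\varepsilon>0$. Choose a function $q$ with finitely many values such that $\E(Z-q(Z))^2<\varepsilon^2$. For example, let $q$ round to a fine grid on a long interval $[-M,M]$ and vanish outside it.

Pair entries of $q(u)$ with equal entries of $q(v)$ for as long as possible, and pair the rest arbitrarily. This defines a permutation $\bpi$. By the strong law, each value $t$ of $q$ occurs $n\Pr(q(Z)=t)+o(n)$ times in each of the two vectors, so only $o(n)$ pairs are unequal. As $q$ is bounded, $\|\bpi q(u)-q(v)\|\to0$. Therefore, for all large $n$,
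\[
\|\bpi u-v\|\le\|u-q(u)\|+\|\bpi q(u)-q(v)\|+\|q(v)-v\|<3\varepsilon,
\]
where the outer terms are eventually below $\varepsilon$ by the strong law again.

Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $\min_{\bpi}\|\bpi u-v\|\to0$. Expanding the square, as in \cite{apz}, we conclude that
\[
2\max_{\bpi}\ip{\bpi u}{v}=\|u\|^2+\|v\|^2-\min_{\bpi}\|\bpi u-v\|^2\to2. \qedhere
\]
\end{proof}

\section{The Exception for Centered Features}
\label{appendix:centered}

This appendix serves only to show that the case left out of (\ref{eqn_limit}) cannot be included. It reflects the known difficulty of detecting correlation in unpaired samples \cite{bh,jwx,gwx}. The Hermite expansion with its count of integer partitions is the method of Elimelech and Huleihel \cite{eh}.

Let $\gamma$ be the standard Gaussian measure on pairs $(u,v)\in\mathbb{R}^{2n}$. Let $h_\alpha$, for $\alpha\in\{0,1,\dots\}^n$, be the orthonormal Hermite polynomials on $\mathbb{R}^n$, and write $|\alpha|=\sum_i\alpha_i$. We use two classical results.
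\begin{itemize}
\item \textbf{Mehler's formula.} For $0<r<1$, the law of $n$ independent standard Gaussian pairs $(u_i,v_i)$ with correlation $r$ has $\gamma$-density $\sum_\alpha r^{|\alpha|}h_\alpha(u)h_\alpha(v)$, with convergence in $L^2(\gamma)$. For $0<\theta<1$, the operator $T_\theta f(z)=\int f(\theta z+\sqrt{1-\theta^2}\,z')\,d\gamma(z')$ multiplies $h_\alpha(u)h_\beta(v)$ by $\theta^{|\alpha|+|\beta|}$.
\item \textbf{Reverse hypercontractivity} \cite{borell}. For $0<\theta<1$ and Borel sets $A,B$,
\[
\int_A T_\theta\mathbf{1}_B\,d\gamma\ge\big(\gamma(A)\gamma(B)\big)^{1/(1-\theta)}.
\]
This is the two-function form of Borell's inequality, with both exponents equal to $1-\theta$.
\end{itemize}

\subsection*{Proof of Proposition 1}

\begin{proof}
Since $\mu_X=0$, we have $\sigma_X>0$. If $\sigma_E=0$, the minimum loss is zero, so every minimizer satisfies $\bpi xw=\bpi_0xw_0$. Averaging the entries gives $w=w_0$, because $\bar x\neq0$ almost surely.

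Now let $\sigma_E>0$. Replacing $y$ by $-y$ if necessary, assume $w_0>0$. Put $u=x/\sigma_X$ and $v=y/\sigma_Y$. The pairs $((\bpi_0u)_i,v_i)$ are independent standard Gaussian pairs with correlation $\rho=w_0\sigma_X/\sigma_Y\in(0,1)$. By the description of $\wls$ in Appendix \ref{appendix:proof}, we have $\wls<0$ on the set
\[
A=\Big\{(u,v):\ \max_{\bpi}\ip{\bpi u}{v}+\min_{\bpi}\ip{\bpi u}{v}<0\Big\}.
\]
The sum defining $A$ is odd in $u$. It vanishes only on a $\gamma$-null set, since at each point it equals one of the finitely many nonzero polynomials $\ip{(\bpi+\bpi')u}{v}$. Thus $\gamma(A)=\frac12$.

Let $L_r$ be Mehler's density averaged over all permutations of $u$. The set $A$ is invariant under these permutations, so $\Pr(\wls<0)\ge\int_AL_\rho\,d\gamma$. Group the indices $\alpha$ into orbits $O$ under permutation, and let $k(O)$ be the common value of $|\alpha|$ on $O$. Then
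\[
L_r(u,v)=\sum_O r^{k(O)}s_O(u)s_O(v),\qquad s_O=(\#O)^{-1/2}\sum_{\alpha\in O}h_\alpha .
\]
The functions $s_O$ are orthonormal, and the orbits correspond to integer partitions with at most $n$ parts. With $\theta=\rho^{1/3}$, it follows that
\[
L_\rho=T_\theta L_\theta,\qquad \int L_\theta^2\,d\gamma=\sum_O\theta^{2k(O)}\le K:=\prod_{j\ge1}(1-\theta^{2j})^{-1}<\infty .
\]
Let $B=\{L_\theta\ge\frac12\}$. Since $L_\theta$ is a probability density, $\int_BL_\theta\,d\gamma\ge\frac12$, and Cauchy--Schwarz gives $\gamma(B)\ge1/(4K)$. Therefore
\[
\Pr(\wls<0)\ge\int_AT_\theta L_\theta\,d\gamma\ge\frac12\int_AT_\theta\mathbf{1}_B\,d\gamma\ge\frac12\,(8K)^{-1/(1-\theta)} ,
\]
and the right-hand side does not depend on $n$.
\end{proof}

\end{appendices}

\end{document}
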